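# Global Newton Convergence without Convexity: A Differentiable Complementarity Function for Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical global convergence theorem for Newton's method requires differentiability and convexity, and no complementarity function has both. We show that, on the nonnegative orthant, convexity can be dispensed with. For each $n$ we construct one continuously differentiable complementarity function $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, independent of the problem data. For every solvable monotone linear complementarity problem and every starting point, Newton's method with unit steps on $\Phi(x,Mx+q)=0$ reaches natural residual $\varepsilon$ in $O(n\log(2+R/\varepsilon))$ iterations in exact arithmetic. Here $R$ is the norm of the starting pair plus the norm of a solution pair. With a backtracking rule, the same function drives the residual to zero for every solvable monotone nonlinear problem with continuously differentiable data. We also show that no cone-convex complementarity function satisfies the uniform error estimate behind the iteration bound.

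**Keywords:** Complementarity functions, Newton's method, global convergence, polynomial complexity, cone convexity.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1}$$

It is monotone if $\langle x-z,F(x)-F(z)\rangle\ge0$ for all $x,z\in\mathbb R^n$. If $F(x)=Mx+q$, it is a linear complementarity problem (LCP). Monotone LCPs include the optimality conditions of linear and convex quadratic programs. For $w=(x,y)\in\mathbb R^n\times\mathbb R^n$, write

$$\operatorname{res}(w)=\|\min\{x,y\}\|,\qquad \mathcal C=\{w:\operatorname{res}(w)=0\},$$

where the minimum is componentwise and the norm is Euclidean. A mapping $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with zero set $\mathcal C$ is a complementarity function (C-function). It turns (1) into the square system

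$$H(x):=\Phi(x,F(x))=0,\tag{2}$$

to which one applies Newton's method; see [4, 5, 9]. The following classical result explains why a C-function that is both convex and differentiable would be attractive.

**Theorem 1.1.** ([12, Section 13.3]) *Let $H:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with convex components. Suppose that $H$ has a zero and that every $DH(x)$ has an entrywise nonnegative inverse. Then Newton's method with unit steps converges to a zero of $H$ from every starting point.*

Let $L$ be a pointed closed convex cone. A mapping $\Psi$ is $L$-convex if

$$(1-t)\Psi(v)+t\Psi(w)-\Psi((1-t)v+tw)\in L$$

for all $v,w$ and $t\in[0,1]$. Extending a scalar result of Miri and Effati [10], Huang, Chen and Martinez-Legaz proved a theorem for cones in Banach spaces which contains the following.

**Theorem 1.2.** ([6, Theorem 2.1]) *A differentiable C-function is never $L$-convex.*

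Thus the natural route to Theorem 1.1 is closed. One may still ask for its conclusion. *Is there a C-function for which plain Newton iteration solves every solvable monotone LCP from every starting point? Can it do so in polynomially many steps?*

The results known to us do not answer these questions. Newton's method for the min function can cycle on P-matrix problems [1]. For the Levenberg–Marquardt method on C-function equations, Ueda and Yamashita [17] obtain an $O(\varepsilon^{-2})$ bound for approximate stationarity. They also obtain a logarithmic bound under a regularity assumption, with constants depending on the problem. For linear programs, regularized Newton steps on the merit function of [13] give an $O(\varepsilon^{-3/2})$ bound.

Stronger bounds are known for path-following methods. Smoothing methods converge globally and linearly under suitable assumptions [2], and a polynomial path-following smoothing method for symmetric cone programs was given recently in [3]. Interior-point methods for monotone LCPs need $O(\sqrt n)$ steps per digit from a well-centered feasible point [8], and $O(n)$ from a sufficiently large centered infeasible point [14]. These methods keep the iterates near a path and change the target equation as they proceed.

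In this paper we answer both questions affirmatively. We construct a continuously differentiable C-function, depending only on $n$, whose Newton iterates satisfy

$$\operatorname{res}(x^k,Mx^k+q)\le c_0R\,e^{-k/(c_1n)}\tag{3}$$

on every solvable monotone LCP, from every starting point. The constants $c_0,c_1$ are absolute, and

$$R=\|(x^0,F(x^0))\|+\|(x^*,F(x^*))\|\tag{4}$$

for any solution $x^*$. The method uses no line search and no estimate of $R$. We assume neither strict feasibility, strict complementarity, nor boundedness of the solution set. Theorem 2.1 contains this result and its nonlinear version. Theorem 2.2 shows that (3) fails for every $L$-convex C-function.

The function has to couple the coordinates. Indeed, a differentiable scalar C-function has zero gradient at the origin [10]. If it is applied componentwise, the Jacobian of (2) is already singular for $F(x)=x$ at the non-solution $x=(1,0)$.

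Several ingredients come from earlier work. We use Kanzow's smoothing [7] of the Fischer–Burmeister function [5]. Tying the smoothing parameter to the residual is familiar from [15]. In some coordinates our step resembles primal-dual affine scaling [11], and the comparison with a solution in Lemma 2.6 is a standard device for infeasible interior-point methods. The new point is to scale positive and negative residuals differently. This lets the smoothing be large enough to control the step, while remaining a function of the current point and keeping the Jacobian nonsingular.

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and $\mathbf 1$ for the vector of ones. In Section 2, $O(a)$ denotes a quantity whose absolute value is at most an absolute constant times $a$.

## 2 The main result

We first define the function, then estimate one Newton step, and finally exhibit a potential that decreases at every step. For $w=(x,y)$, $t\ge0$ and $j=1,\dots,n$, put

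$$s_j=\sqrt{x_j^2+y_j^2+t},\qquad \phi_j=x_j+y_j-s_j,\qquad p_j=s_j\phi_j,\qquad m_j=\sqrt{p_j^2+t^2}.$$

Since $|x_j+y_j|\le\sqrt2\,s_j$, we have

$$-\tfrac52s_j\le\phi_j\le\tfrac12s_j,\qquad(\phi_j^+)^2\le\tfrac12p_j^+,\qquad(\phi_j^-)^2\le\tfrac52p_j^-,\qquad s_j^2\ge t.\tag{5}$$

The smoothing parameter is determined by the scalar equation

$$t=G(w,t):=\frac1{100n}\sum_{j=1}^nm_j(w,t).\tag{6}$$

**Lemma 2.1.** *Equation (6) has a unique solution $\mu=\mu(w)\ge0$, and*

$$|\mu(w)-t|\le2|G(w,t)-t|\qquad\text{for all }t\ge0.\tag{7}$$

*The function $\mu$ is locally Lipschitz, vanishes exactly on $\mathcal C$, and is smooth outside $\mathcal C$. Moreover,*

$$\tfrac1{1030}\operatorname{res}(w)^2\le n\mu(w)\le\|w\|^2.\tag{8}$$

**Proof.** For $t>0$ we have $\partial p_j/\partial t=(x_j+y_j)/(2s_j)-1\in[-2,0]$. Hence $G(w,\cdot)$ maps $[0,\infty)$ into itself with Lipschitz constant at most $3/100$. This gives existence, uniqueness and (7).

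At $t=0$, $\phi_j$ is the Fischer–Burmeister function of $(x_j,y_j)$. Thus $G(w,0)=0$, or equivalently $\mu(w)=0$, holds exactly on $\mathcal C$. By (5) and (7), $n\mu\le2nG(w,0)\le\|w\|^2$.

For $a\le b$ one has $|a+b-\sqrt{a^2+b^2}|\ge|a|/2$. Indeed, the expression inside the absolute value is at most $a$ if $a\le0$, and equals $2ab/(a+b+\sqrt{a^2+b^2})\ge a/2$ if $a>0$. Therefore

$$\operatorname{res}(w)^2\le4\sum_j\phi_j(w,0)^2\le10\sum_j|p_j(w,0)|=1000nG(w,0)\le1030n\mu.$$

Finally, $G(\cdot,t)$ is Lipschitz on bounded sets, uniformly for bounded $t$. Applying (7) with $t=\mu(\bar w)$ shows that $\mu$ is locally Lipschitz. The implicit function theorem gives smoothness where $\mu>0$. $\square$

From now on, $s_j,\phi_j,p_j,m_j$ are evaluated at $t=\mu(w)$ unless stated otherwise. With $P_\pm=\sum_jp_j^\pm$, equation (6) gives

$$\sum_jm_j=100n\mu,\qquad99n\mu\le P_++P_-\le100n\mu.\tag{9}$$

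Fix an integer $N\ge100$ and put $\theta=1/N$. Define $\Phi=0$ on $\mathcal C$, and outside $\mathcal C$ define

$$\boxed{\ \Phi_j(w)=\big[(p_j+\theta\mu)^+\big]^N-\left[\frac{(\theta\mu-p_j)^+}{s_j\,\mu^{1/4}}\right]^N,\qquad j=1,\dots,n.\ }\tag{10}$$

**Lemma 2.2.** *The mapping $\Phi$ is a continuously differentiable C-function.*

**Proof.** If $w\notin\mathcal C$, then (9) gives an index with $|p_j|\ge99\mu>\theta\mu$. Exactly one term of $\Phi_j$ is then nonzero, so $\Phi(w)\ne0$. Clearly $\Phi$ is continuously differentiable outside $\mathcal C$.

Now work in a bounded set, and let $c$ denote constants depending on this set, $n$ and $N$. Outside $\mathcal C$, the gradients of $\mu$, $p_j$ and $s_j^2$ are bounded, while $|p_j|\le100n\mu$ and $s_j^2\ge\mu$. Hence the two functions

$$p_j+\theta\mu\qquad\text{and}\qquad(\theta\mu-p_j)s_j^{-1}\mu^{-1/4}$$

are bounded in absolute value by $c\mu^{1/4}$, and their gradients are bounded by $c\mu^{-3/4}$. It follows that

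$$\|\Phi\|\le c\mu^{N/4},\qquad\|D\Phi\|\le c\mu^{N/4-1}.$$

Near $\bar w\in\mathcal C$ we have $\mu(w)\le c\|w-\bar w\|$. Thus $D\Phi(\bar w)=0$, and $D\Phi$ is continuous at $\bar w$. $\square$

In the next four lemmas, $w\notin\mathcal C$, $0\le\tau\le\theta$, and $h=(\dot x,\dot y)$ satisfies

$$D\Phi(w)h=-N\tau\,\Phi(w),\qquad\langle\dot x,\dot y\rangle\ge0.\tag{11}$$

A full Newton step for a monotone problem corresponds to $\tau=\theta$. A dot denotes the derivative at $w$ in the direction $h$, including the dependence through $\mu$. We set

$$\delta=\frac{\dot\mu}{\mu},\qquad\xi_j=\frac{\dot s_j}{s_j},\qquad\zeta=\frac\delta4-\tau,\qquad g_j=|\xi_j|+\frac54|\delta|+\tau.$$

**Lemma 2.3.** *There are numbers $e_j$ with $|e_j|\le\theta\mu g_j$ such that*

$$\dot p_j=-\tau p_j-p_j^-(\xi_j+\delta/4)+e_j,\tag{12}$$

$$\dot\phi_j=\begin{cases}-(\xi_j+\tau)\phi_j+e_j/s_j,&p_j\ge0,\\ \zeta\phi_j+e_j/s_j,&p_j<0.\end{cases}\tag{13}$$

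**Proof.** Omit the index $j$ and put $\eta=\theta\mu$. The numbers

$$[(p+\eta)^+]^{N-1}\qquad\text{and}\qquad(s\mu^{1/4})^{-N}[(\eta-p)^+]^{N-1}$$

are nonnegative and have a positive sum. After division by this sum, call them $1-\lambda$ and $\lambda$. The $j$th equation in (11) becomes

$$\dot p+\tau p+(1-2\lambda)\eta(\delta+\tau)+\lambda(\eta-p)(\xi+\delta/4)=0.$$

We have $\lambda=0$ if $p\ge\eta$, $\lambda=1$ if $p\le-\eta$, and $0\le\lambda\le1$ in between. In each case $|\lambda(\eta-p)-p^-|\le\eta$. This proves (12). Formula (13) follows from $\dot p=s\dot\phi+p\xi$. $\square$

Introduce the vectors

$$W_j=(x_j,y_j,\sqrt\mu),\qquad\dot W_j=(\dot x_j,\dot y_j,\sqrt\mu\,\delta/2).$$

Since $\|W_j\|=s_j$, the vector $\dot W_j-\xi_jW_j$ is orthogonal to $W_j$. Its squared length satisfies

$$\omega_j:=\|\dot W_j-\xi_jW_j\|^2=\dot x_j^2+\dot y_j^2+\tfrac14\mu\delta^2-\dot s_j^2\ \ge\ \mu(\delta/2-\xi_j)^2,\tag{14}$$

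where the inequality comes from the third coordinate. The following estimate, which involves no problem data, is the key step.

**Lemma 2.4.** *We have*

$$\delta=O(\tau),\qquad\zeta=O(\tau),\qquad\omega_j=O(n\tau^2\mu),\qquad g_j=O(\sqrt n\,\tau).$$

*If $\tau=0$, then $h=0$.*

**Proof.** From $\dot x_j+\dot y_j=\dot s_j+\dot\phi_j$ and (14),

$$2\dot x_j\dot y_j=2\dot s_j\dot\phi_j+\dot\phi_j^2-\omega_j+\tfrac14\mu\delta^2.\tag{15}$$

If $p_j\ge0$, then (5), (13) and $(a+b)^2\le2a^2+2b^2$ give

$$\begin{aligned}2\dot s_j\dot\phi_j+\dot\phi_j^2&\le-2p_j\xi_j(\xi_j+\tau)+p_j(\xi_j+\tau)^2+2e_j\xi_j+2e_j^2/\mu\\&\le p_j\tau^2+8\theta\mu g_j^2.\end{aligned}$$

If $p_j<0$, we use $(a+b)^2\le\frac65a^2+6b^2$ instead and obtain

$$2\dot s_j\dot\phi_j+\dot\phi_j^2\le-2\zeta p_j^-\xi_j+3p_j^-\zeta^2+8\theta\mu g_j^2.$$

Put $Z=\sum_jp_j^-\xi_j$. Summing (15) and using $\langle\dot x,\dot y\rangle\ge0$ yields

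$$\sum_j\omega_j\le\tfrac14n\mu\delta^2+P_+\tau^2+3P_-\zeta^2-2\zeta Z+8\theta\mu\sum_jg_j^2.\tag{16}$$

We compute $Z$ from the equation defining $\mu$. We have $\dot m_j=(p_j\dot p_j+\mu^2\delta)/m_j$ and $0\le|p_j|-p_j^2/m_j\le\mu$. Hence (12) gives

$$\dot m_j=-\tau|p_j|+p_j^-(\xi_j+\delta/4)+r_j,\qquad|r_j|\le\mu g_j+|e_j|\le2\mu g_j.$$

Let $E=100n\mu$. Differentiating $\sum_jm_j=E$, we find

$$Z=E\delta+\tau P_+-\zeta P_--\sum_jr_j.$$

Since $\delta=4\zeta+4\tau$ and $P_\pm\le E$, it follows that

$$\begin{aligned}3P_-\zeta^2-2\zeta Z&=(5P_--8E)\zeta^2-(8E+2P_+)\zeta\tau+2\zeta\sum_jr_j\\&\le-3E\zeta^2+10E|\zeta|\tau+4\mu|\zeta|\sum_jg_j.\end{aligned}$$

Set $\Omega=(n\mu)^{-1}\sum_j\omega_j$ and $g=(n^{-1}\sum_jg_j^2)^{1/2}$. Insert the last estimate into (16), divide by $n\mu$, and use $\delta^2/4\le8\zeta^2+8\tau^2$. This gives

$$\Omega+300\zeta^2\le8\zeta^2+108\tau^2+1000|\zeta|\tau+4|\zeta|g+8\theta g^2.\tag{17}$$

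By (14),

$$g_j\le\sqrt{\omega_j/\mu}+7|\zeta|+8\tau,\tag{18}$$

so $g^2\le3\Omega+147\zeta^2+192\tau^2$. Furthermore,

$$1000|\zeta|\tau\le100\zeta^2+2500\tau^2,\qquad4|\zeta|g\le48\zeta^2+\tfrac1{12}g^2,\qquad8\theta\le\tfrac1{12}.$$

Substituting these bounds into (17), we obtain

$$\tfrac12\Omega+119\zeta^2\le2640\tau^2.$$

Together with (18), this proves the four estimates. If $\tau=0$, then $\omega_j=\xi_j=0$, so $\dot W_j=0$ for every $j$. $\square$

We now assume $N\ge N_0n$, where $N_0\ge100$ is a sufficiently large absolute constant, and put

$$\kappa=n\theta\tau.$$

Then $n\tau^2\le\kappa\le N_0^{-2}$ and $\kappa\le\tau/N_0$. The constants implied below do not depend on $N_0$. The next lemma allows a small error in the step, which is needed only for nonlinear $F$.

**Lemma 2.5.** *Let $w'=w+h+(0,\rho)$, where $|\rho_j|\le\kappa\mu/s_j$ for every $j$. Denote quantities at $w'$ by a prime. Then*

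$$\mu'=\mu\,(1+\delta+O(\kappa))>0,\qquad s_j'=s_j(1+\xi_j+O(\kappa)),\tag{19}$$

$$(p_j')^+\le(1-\tau)p_j^++O(\kappa m_j),\qquad(\phi_j')^-\le(1+\zeta)\phi_j^-+O(\kappa\mu/s_j).\tag{20}$$

**Proof.** By Lemmas 2.3 and 2.4, the numbers $\tau,\delta,\zeta,\xi_j$ are $O(\sqrt\kappa)$, and $e_j=O(\kappa\mu)$. Consequently $\dot p_j$, $s_j\dot\phi_j$ and $\dot\mu$ are $O(\sqrt\kappa\,m_j)$. For large $N_0$, all of $\tau,|\delta|,|\zeta|,|\xi_j|$ are at most $1/4$.

Consider the trial parameter

$$\tilde\mu=\mu(1+\delta/2)^2=\mu+\dot\mu+O(\kappa\mu),$$

and use a tilde for quantities evaluated at $(w',\tilde\mu)$. By orthogonality, $\|W_j+\dot W_j\|^2=s_j^2(1+\xi_j)^2+\omega_j$. Since $\omega_j=O(\kappa\mu)$ and $|\rho_j|\le\kappa\mu/s_j$, we get

$$\tilde s_j=s_j(1+\xi_j)+O(\kappa\mu/s_j),\qquad\tilde\phi_j=\phi_j+\dot\phi_j+O(\kappa\mu/s_j).\tag{21}$$

Multiplying these expressions and using $\mu\le s_j^2$ and $\mu\le m_j$ gives

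$$\tilde p_j=p_j+\dot p_j+O(\kappa m_j).\tag{22}$$

For vectors $u$ and $v\ne0$ one has

$$0\le\|v+u\|-\|v\|-\frac{\langle v,u\rangle}{\|v\|}\le\frac{\|u\|^2}{2\|v\|}.$$

Taking $v=(p_j,\mu)$ and $u=(\dot p_j,\dot\mu)$, we obtain $\tilde m_j=m_j+\dot m_j+O(\kappa m_j)$. Summation and (9) then give

$$G(w',\tilde\mu)=\mu+\dot\mu+O(\kappa\mu)=\tilde\mu+O(\kappa\mu).$$

By (7), $\mu'=\tilde\mu+O(\kappa\mu)$, which is positive for large $N_0$.

Since $\tilde s_j\ge s_j/2$ for large $N_0$, replacing $\tilde\mu$ by $\mu'$ changes $\tilde s_j$ and $\tilde\phi_j$ by $O(\kappa\mu/s_j)$. It changes $\tilde p_j$ by $O(\kappa\mu)$. Hence (21) and (22) hold with primes in place of tildes, and (19) follows.

Finally, insert (12) and (13). If $p_j\ge0$, then

$$p_j'=(1-\tau)p_j+O(\kappa m_j),\qquad\phi_j'=(1-\xi_j-\tau)\phi_j+O(\kappa\mu/s_j).$$

If $p_j<0$, then

$$p_j'=(1+\xi_j+\zeta)p_j+O(\kappa m_j),\qquad\phi_j'=(1+\zeta)\phi_j+O(\kappa\mu/s_j).$$

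All four factors in parentheses are positive, which proves (20). $\square$

We measure progress by a potential that depends on a solution and is used only in the proof. Fix $w^*=(x^*,y^*)\in\mathcal C$ and put $b=x^*+y^*$, so that $b\ge0$ and $\|b\|=\|w^*\|$. Define

$$U=\frac{P_+}{n\mu},\qquad A=\frac1{n\mu}\sum_jb_j\phi_j^-,\qquad B=\frac1{n\mu}\sum_j(\phi_j^-)^2,$$

$$V(w)=\mu\,(U+A^{4/3}+B^2).$$

**Lemma 2.6.** *Suppose that $\langle x-x^*,y-y^*\rangle\ge0$. Then*

$$\mu\le V(w),\qquad nV(w)=O(\|w\|^2+\|w^*\|^2),$$

*and every $w'$ as in Lemma 2.5 satisfies $V(w')\le(1-\tau/2)V(w)$.*

**Proof.** By (5) and (9), $U\le100$ and $B\le250$. The Cauchy–Schwarz inequality gives $A\le\|b\|\sqrt{250/(n\mu)}$. Thus

$$nV=O\big(n\mu+\|b\|^{4/3}(n\mu)^{1/3}\big),$$

and the upper bound follows from (8).

Next, $x_j-\phi_j=s_j-y_j\ge(s_j^2-y_j^2)/(2s_j)\ge\mu/(2s_j)$, and the same bound holds for $y_j-\phi_j$. The hypothesis therefore gives

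$$2\langle x,y\rangle\ge2\langle x,y^*\rangle+2\langle x^*,y\rangle\ge\mu\sum_j\frac{b_j}{s_j}-2n\mu A.$$

On the other hand, $2x_jy_j=2p_j+\phi_j^2+\mu$. By (5) and (9),

$$2\langle x,y\rangle\le\tfrac52P_+-2P_-+n\mu B+n\mu\le n\mu\big(\tfrac92U+B-197\big).$$

Combining these inequalities, we obtain

$$197+\frac1n\sum_j\frac{b_j}{s_j}\le\tfrac92U+2A+B.\tag{23}$$

In particular, one of $U,A,B$ is at least $1$, so $V\ge\mu$. Also $n^{-1}\sum_jb_j/s_j=O(1+A)$.

We now sum the estimates (20). Using (9) for $U$, the last bound for $A$, and (5) for $B$, we get

$$\begin{aligned}\mu'U'&\le\mu\,[(1-\tau)U+O(\kappa)],\\ \mu'A'&\le\mu\,[(1+\zeta)A+O(\kappa(1+A))],\\ \mu'B'&\le\mu\,[(1+\zeta)^2B+O(\kappa)].\end{aligned}$$

Observe that

$$V(w')=\mu'U'+(\mu')^{-1/3}(\mu'A')^{4/3}+(\mu')^{-1}(\mu'B')^2.$$

By (19) and the identity $4\zeta-\delta=-4\tau$,

$$\Big(\frac{\mu}{\mu'}\Big)^{1/3}(1+\zeta)^{4/3}=1-\tfrac43\tau+O(\kappa),\qquad\frac{\mu}{\mu'}(1+\zeta)^4=1-4\tau+O(\kappa).$$

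Thus the change in $\mu$, which may have either sign, cancels to first order. We conclude that

$$V(w')\le(1-\tau)V(w)+O\big(\kappa\mu(1+A^{4/3}+B^2)\big)\le(1-\tau+O(\kappa))V(w).$$

Since $\kappa\le\tau/N_0$, the claim follows for a sufficiently large absolute $N_0$. $\square$

We can now state the method. At a non-solution $x^k$, let

$$d^k=-DH(x^k)^{-1}H(x^k),\qquad x^{k+1}=x^k+\alpha_kd^k,\tag{24}$$

where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$|F_j(x^k+\alpha d^k)-F_j(x^k)-\alpha DF_j(x^k)d^k|\le\frac{\alpha\mu}{N^2s_j}\qquad\text{for all }j.\tag{25}$$

Here $\mu$ and $s_j$ are evaluated at $w^k=(x^k,F(x^k))$. For affine $F$ the left side of (25) is zero, so (24) is Newton's method with unit steps.

**Theorem 2.1.** *There are absolute constants $N_0$ and $c_0$ with the following property. Let $n\ge1$, let $N\ge N_0n$ be an integer, and let $\Phi$ be the C-function (10). Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and monotone.*

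*(a) The Jacobian $DH(x)$ is nonsingular at every $x$ that does not solve (1).*

*(b) Suppose that (1) has a solution $x^*$. Let $x^0$ be any non-solution and define $R$ by (4). Then (24) is well defined, $\sum_k\alpha_k=\infty$, and*

$$\operatorname{res}(w^k)\le c_0R\exp\Big(-\frac1{4N}\sum_{i<k}\alpha_i\Big)\longrightarrow0.$$

*(c) If, in addition, $F(x)=Mx+q$, then the unit-step Newton iterates satisfy*

$$\|\min\{x^k,Mx^k+q\}\|\le c_0R\,e^{-k/(4N)}\qquad\text{for all }k\ge0,$$

*and their distance to the solution set tends to zero R-linearly. For $N=\lceil N_0n\rceil$, residual $\varepsilon$ is reached in $O(n\log(2+R/\varepsilon))$ iterations.*

**Proof.** (a) Suppose that $DH(x)d=0$. Monotonicity gives $\langle d,DF(x)d\rangle\ge0$, so $h=(d,DF(x)d)$ satisfies (11) with $\tau=0$. Lemma 2.4 yields $d=0$.

(b) Suppose that $w^k\notin\mathcal C$. Then $d^k$ exists by (a), and $\alpha_k$ exists because the left side of (25) is $o(\alpha)$. The vector $h=\alpha_k(d^k,DF(x^k)d^k)$ satisfies (11) with $\tau=\alpha_k\theta$. By (25),

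$$w^{k+1}=w^k+h+(0,\rho),\qquad|\rho_j|\le\theta\tau\mu/s_j\le\kappa\mu/s_j.$$

Lemma 2.5 gives $w^{k+1}\notin\mathcal C$, so the iteration is well defined.

By monotonicity, Lemma 2.6 applies at every $w^k$ with $w^*=(x^*,F(x^*))$. Together with (8), it gives

$$\operatorname{res}(w^k)^2\le1030\,nV(w^k)\le1030\,nV(w^0)\prod_{i<k}\Big(1-\frac{\alpha_i}{2N}\Big).$$

Since $nV(w^0)=O(R^2)$, the asserted estimate follows.

Assume that $\sum_k\alpha_k<\infty$. By (19) and Lemma 2.4, $\log\mu$ and each $\log s_j$ change by $O(\alpha_k)$ in step $k$. They are therefore bounded along the sequence. Hence all $x^k$ lie in a compact set of non-solutions, and the ratios $\mu/s_j$ are bounded away from zero. By (a) and continuity, the directions $d^k$ are bounded. Since $DF$ is uniformly continuous on bounded sets, there is $\bar\alpha\in(0,1]$ such that (25) holds for all $k$ and all $\alpha\le\bar\alpha$. Thus $\alpha_k\ge\bar\alpha/2$ for all $k$, a contradiction.

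(c) Here $\alpha_k=1$, so the estimate and the iteration bound follow from (b). By Robinson's theorem on polyhedral multifunctions [16], a solvable LCP has constants $\beta,\gamma>0$ such that the distance from $x$ to the solution set is at most $\beta\operatorname{res}(x,Mx+q)$ whenever this residual is at most $\gamma$. This gives the remaining assertion. $\square$

We finish by showing that convexity is incompatible with the estimate in (c). By Theorem 1.2, a convex C-function requires generalized Jacobians, which we understand in Clarke's sense.

**Theorem 2.2.** *Let $L\subset\mathbb R^n$ be a pointed closed convex cone and let $\Psi$ be an $L$-convex C-function. For $0<t\le1$, consider the monotone LCP with $M=0$ and $q=t\mathbf 1$, and put $H_t(x)=\Psi(x,t\mathbf 1)$. For every $T>0$ and all sufficiently small $t$, every solution $d$ of*

$$Jd=-H_t(\mathbf 1),\qquad J\in\partial H_t(\mathbf 1),$$

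*satisfies $\operatorname{res}(\mathbf 1+d,t\mathbf 1)>T$. Here $x^0=\mathbf 1$ and $x^*=0$ give $R\le3\sqrt n$. Thus, whatever the constants in (3), for small $t$ the first Newton step either does not exist or violates (3).*

**Proof.** For each $\ell$ in the dual cone $L^*$, the function $\langle\ell,\Psi\rangle$ is convex. Since $L^*$ spans $\mathbb R^n$, the mapping $\Psi$ is locally Lipschitz.

As in [6], view $(x,y)\ge0$ as the midpoint of $(2x,0)$ and $(0,2y)$. This shows that $\Psi(x,y)\in-L$. Since $\Psi(\mathbf 1,\mathbf 1)\ne0$ and $L$ is pointed, there is $\ell\in L^*$ such that $f=\langle\ell,\Psi\rangle$ satisfies $f(\mathbf 1,\mathbf 1)=-1$. The convex functions $f_t(x)=f(x,t\mathbf 1)/t$ then satisfy

$$f_t\le0\ \text{ on }\mathbb R^n_+,\qquad f_t(\mathbf 1)\le-1.$$

The function $f$ vanishes on $\mathbb R^n_+\times\{0\}$. Hence, for $x>0$, its subgradients at $(x,0)$ are exactly the vectors $(0,v)$ with $f(z,y)\ge\langle v,y\rangle$ for all $z,y$. This set does not depend on $x$. Consequently the finite directional derivative $\lim_{t\downarrow0}f_t(x)$ is the same for all $x>0$.

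Let $a\in\partial f_t(\mathbf 1)$, and let $u_j$ be the $j$th unit vector. Then

$$\pm\tfrac12a_j\le f_t(\mathbf 1\pm\tfrac12u_j)-f_t(\mathbf 1)\longrightarrow0\qquad(t\downarrow0).$$

Thus $\|a\|\to0$, uniformly in the choice of $a$. Also $a\le0$, because $f_t$ is bounded above on $\mathbb R^n_+$.

Now take $a=J^T\ell/t\in\partial f_t(\mathbf 1)$. The Newton equation gives

$$1\le-f_t(\mathbf 1)=\langle a,d\rangle\le\|a\|\,\|d^-\|.$$

Since $\operatorname{res}(\mathbf 1+d,t\mathbf 1)\ge\|d^-\|-\sqrt n$, the residual exceeds $T$ for all small $t$. $\square$

## 3 Final Remark

By [6, 10], a C-function must give up either differentiability or convexity. For the uniform Newton estimate (3) on solvable monotone LCPs, Theorems 2.1 and 2.2 decide which: the estimate holds for a differentiable C-function and for no cone-convex one. Theorem 2.2 concerns this estimate only. It does not exclude convergence after a long first step.

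The coordinates in (10) interact only through the scalar $\mu$. Hence the Newton matrix has the usual form $D_1+D_2\,DF(x)$, with diagonal $D_1$ and $D_2$, plus a matrix of rank at most one. Our result is nevertheless a theoretical one. It counts iterations in exact arithmetic, with (6) solved exactly, and the constants have not been optimized. The proved rate is linear, and no iteration bound is claimed for nonlinear $F$.

The construction treats the positive and negative residuals coordinate by coordinate. We do not know whether an analogue of Theorem 2.1(c) holds for products of second-order cones or for the positive semidefinite cone.
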